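# Learning to Minimize Age of Information with Hybrid ARQ: Bounded and Log-Cubed Regret at Generic Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates with hybrid ARQ (HARQ) under a budget on its average number of transmissions, and must learn the decoding error probabilities from ACK/NACK feedback. Its regret is the excess cumulative age of information over $T$ slots, plus a linear penalty for exceeding the budget. The number of retransmissions per packet is finite, the error probabilities are non-increasing and bounded away from 0 and 1, and the age is not truncated. Two regimes are identified, valid for each channel at all but countably many budgets. If retransmissions have any combining gain, an optimistic algorithm has bounded regret. If they have none, its regret is $O(\ln^3T)$. On a channel without gain, other than the most reliable channel of the class, every algorithm with worst-case regret at most $T^{\alpha+o(1)}$, $\alpha<1$, has regret at least $(\kappa(1-\alpha)^3-o(1))\ln^3T$, for an explicit $\kappa>0$. For $1/2\le\alpha<1$, an algorithm that knows the horizon attains this constant and keeps bounded regret in the first regime. No algorithm has logarithmic regret on every channel.

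## I. Introduction

The *age of information* (AoI) is the time since the generation of the freshest status update held by a destination. When an update is lost, a source that uses HARQ has a choice. A new update is fresher. A retransmission is more likely to be decoded, because the receiver combines it with earlier attempts. Ceran, Gündüz and György [1] formulated this choice, under a budget on transmissions, as a constrained Markov decision process (MDP). They also asked how to schedule when the error probabilities are unknown, and evaluated a reinforcement learning algorithm by simulation.

Our goal is to determine what it costs not to know these probabilities. The difficulty is that the benefit of a retransmission can be observed only by retransmitting.

The answer depends on whether such a benefit exists. Any combining gain makes retransmission optimal once the age is large. The optimal policy then collects all the data it needs, and learning has a finite total cost. Without a gain, the system is a classical ARQ system and every retransmission is wasted. The source must nevertheless rule out small gains that would matter during long runs of failures. We show that this costs order $\ln^3T$, in contrast with the order $\ln T$ of bandits and finite MDPs.

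The results assume finitely many retransmissions per packet and error probabilities in a known interval $[\gamma,1-\gamma]$. Statements about an individual channel also assume a *regular* budget, which excludes countably many values. The contributions are the following.

- On an ARQ channel with error probability $p>\gamma$, a worst-case guarantee $T^{\alpha+o(1)}$ forces regret at least $(\kappa(p)(1-\alpha)^3-o(1))\ln^3T$. Logarithmic regret on all channels is impossible even without a worst-case requirement (Theorem 1).
- An optimistic algorithm that does not know $T$ has worst-case regret $O(\sqrt T\ln^{3/2}T)$. Its regret is bounded on channels with a combining gain and is $O(\ln^3T)$ on ARQ channels (Theorem 2).
- For each $\alpha\in[1/2,1)$, an algorithm that knows $T$ meets the lower bound with the exact constant, and still has bounded regret on channels with a gain (Theorem 3).

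### A. Related Work

The model, its Lagrangian treatment and the optimal ARQ threshold policy come from [1]. The closest subsequent work is [2], which adapts UCRL2 [3] to HARQ with a bounded age, using optimistic error probabilities, and compares it with other methods numerically. We borrow this form of optimism, and the doubling rule of [3]. Optimal preemption for a known service distribution is studied in [4].

Regret guarantees for AoI are available in other models. Selecting among unknown erasure channels has logarithmic regret [5]. Bounded regret is obtained in [6] by exploring while the queues are empty, and in [7] by sending pilots of negligible cost in idle slots, with a bounded age. Logarithmic regret for non-preemptive sampling with unknown delays is shown in [8]. None of these models has packet combining. In ours, every observation uses the budget and no pilots are available.

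Instance-dependent lower bounds of order $\ln T$ go back to Lai and Robbins [9]. They were extended to controlled Markov chains in [10] and to finite communicating MDPs in [11]. Our constant involves an allocation problem of the same type, and we use the change-of-measure inequality of [12]. In bandits, tolerating regret $T^\alpha$ multiplies the lower bound by $1-\alpha$ [13]. A super-logarithmic lower bound for rarely switching algorithms in Markovian bandits with hidden states appears in [14]. Meeting a constraint by switching between two policies according to past consumption is the *steering* idea of [15].

To our knowledge, no matching regret bounds were previously known for AoI with HARQ.

## II. System Model and Problem Formulation

We use the model of [1], and write $M=r_{max}\in\{1,2,\dots\}$ and $C=C_{max}\in(0,1)$. The state is $s=(\delta,r)$, where $\delta\ge1$ is the AoI and $r\le\min\{M,\delta-1\}$ counts the failed attempts of the pending packet. The state in slot 1 is $s_0=(1,0)$.

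In each slot the source idles ($\mathrm i$), sends a new update ($\mathrm n$), or, if $r\ge1$, retransmits ($\mathrm x$). Idling leads to $(\delta+1,0)$. A new update has *level* 0, and a retransmission in state $(\delta,r)$ has level $r$. A transmission of level $j$ leads to

$$(j+1,0)\ \text{ with probability } q_j=1-g(j),\qquad(\delta+1,j^+)\ \text{ with probability } g(j).$$

Here $j^+=j+1$ for $j<M$ and $M^+=0$, so a packet is discarded when its last attempt fails. Applied to anything other than a level, $(\cdot)^+$ denotes the positive part. The outcome of the $n$th transmission of level $j$ is $X_{j,n}$, where the $X_{j,n}\sim\mathrm{Bernoulli}(q_j)$ are independent.

The source knows $M$, $C$ and $\gamma\in(0,1/2)$. Of the channel it knows only that

$$g\in\mathcal G=\{g:\ 1-\gamma\ge g(0)\ge\dots\ge g(M)\ge\gamma\}.\tag{1}$$

A channel is *flat* if $g(0)=g(M)$, which is the classical ARQ case. The flat channel with error probability $p$ is denoted by $\bar g_p$.

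Let $u_t\in\{0,1\}$ indicate a transmission in slot $t$, and define the *balance* $Z_t=\sum_{i<t}(u_i-C)$. Let $J^*(g)$ be the least long-run average expected AoI when $g$ is known and the long-run expected transmission rate is at most $C$. Fix any $\Lambda\ge4/(\gamma C^2)$.

**Problem 1.** Without knowing $g$, minimize the regret

$$R_T(g)=\mathbb E\sum_{t=1}^T\big(\delta_t-J^*(g)\big)+\Lambda\,\big(\mathbb E Z_{T+1}\big)^+.\tag{2}$$

Policies may be randomized and may depend on the history and on $T$. For a policy that meets the budget in expectation, $R_T$ is the excess cumulative age. Our upper bounds also hold with $\mathbb E|Z_{T+1}|$ in place of $(\mathbb EZ_{T+1})^+$.

Throughout, $T\ge2$. The letter $B$ denotes a positive constant that depends only on $(M,C,\gamma,\Lambda)$ and may change between occurrences. Subscripts, as in $B_g$, indicate further dependence.

## III. Lagrangian Relaxation and the Structure of Optimal Policies

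Let $D=\lceil\Lambda/\gamma\rceil+1$. A policy is *active* if it never idles at an age $\delta\ge D$. The visits to $s_0$ divide time into *cycles*.

An active policy sends a new update within any $D+M$ slots, and this update leads to $s_0$ with probability at least $\gamma$. Let $\tau$ be the number of slots until the next visit to $s_0$. Let $\omega_t$ be the time since the last visit strictly before $t$, with $\omega_1=0$. Every active policy satisfies

$$\Pr(\tau>n\mid\text{past})\le Be^{-n/B},\qquad\Pr(\omega_t>n)\le Be^{-n/B},\qquad\delta_t\le\omega_t+1.\tag{3}$$

The transmission rate $C^\pi$ of an active stationary deterministic policy is a ratio of expected cycle sums. By (3), it is jointly continuous in $(g,\pi)$, where policies converge pointwise.

For a multiplier $\eta$, a number $L$ and a function $h$, define the *gap* of action $a$ in state $s=(\delta,r)$ as

$$A(s,a)=\delta+\eta\,\mathbb 1[a\ne\mathrm i]+Ph(s,a)-h(s)-L,\tag{4}$$

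where $Ph(s,a)$ is the expected value of $h$ at the next state. The next two lemmas restate the Lagrangian theory of [1], adding the uniform estimates that learning requires.

**Lemma 1.** *For $g\in\mathcal G$ and $\eta\in[0,\Lambda]$ there is a unique pair $(L,h)$ such that $h(s_0)=0$, $h$ grows at most linearly in $\delta$, and $\min_aA(s,a)=0$ for all $s$, with the minimum attained by a transmission when $\delta\ge D$. Moreover:*

*(a) $1\le L\le B$, $\ |h(\delta,r)|\le B\delta$, $\ h(\delta,r)\le h(\delta,0)$, and $h(\delta,0)\ge\delta-1$.*

*(b) $A(s,\mathrm i)\ge A(s,\mathrm n)+\gamma\delta-\eta$.*

*(c) If $(g,\eta)$ changes by at most $d$ in each coordinate, then $L$ changes by at most $Bd$, and $h(s)$ and $A(s,a)$ change by at most $B\delta d$.*

*Proof.* See Appendix A. ∎

An action is *greedy* if its gap is zero. A greedy policy is a stationary deterministic policy that takes only greedy actions. It is active by (b). Write $L=L_\eta(g)$ and $\varphi_g(\eta)=L_\eta(g)-\eta C$. The maximizers of $\varphi_g$ are the *optimal multipliers*.

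**Lemma 2.** *(a) The function $\varphi_g$ is concave, and every policy $\pi$ that is greedy for $\eta$ satisfies*

$$\varphi_g(\eta')\le\varphi_g(\eta)+(\eta'-\eta)(C^\pi-C),\qquad\eta'\in[0,\Lambda].\tag{5}$$

*The maximum of $\varphi_g$ is $J^*(g)$. Each optimal multiplier has greedy policies $\pi^\pm$ with $C^{\pi^-}\le C\le C^{\pi^+}$.*

*(b) If $g'\le g$ coordinatewise, then $J^*(g')\le J^*(g)$.*

*(c) Let $S_T=\mathbb E\sum_{t=1}^TA(s_t,a_t)$, with gaps taken at an optimal multiplier. Then*

$$R_T\ge S_T-B\sqrt{S_T}-B\ln T\qquad\text{for every policy,}\tag{6}$$

$$R_T\le S_T+B+B\,\mathbb E|Z_{T+1}|\qquad\text{for every active policy.}\tag{7}$$

*Proof.* See Appendix B. ∎

The next lemma shows that, on a channel with a combining gain, greedy policies sample every level.

**Lemma 3.** *For each $\theta>0$ there is an integer $D_\theta\ge D$ with the following property. If $q_M-q_0\ge\theta$ and $\eta\in[0,\Lambda]$, then $\mathrm x$ is the only greedy action in every state with $\delta\ge D_\theta$ and $r\ge1$. A greedy policy for such a channel, run on any channel of $\mathcal G$, makes a level-$M$ transmission in a cycle with probability at least $\gamma^{D_\theta+M}$.*

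*Proof.* See Appendix C. ∎

We call $C$ **regular** for $g$ if no greedy policy of an optimal multiplier has rate exactly $C$. In that case the mixture of two policies in [1, Theorem 1] is a proper mixture.

For non-flat $g$, Lemma 3 shows that all greedy policies agree with one fixed policy outside a finite set of states. Hence at most countably many budgets are not regular. Flat channels are treated in the next section.

At a regular budget the optimal multiplier is unique. Otherwise, by (5), a greedy policy at an interior point of the interval of maximizers would have rate $C$. By Lemma 1(c), the optimal multipliers of $g'$ then converge to that of $g$ as $g'\to g$.

## IV. AoI with Classical ARQ and with Small Combining Gains

Consider $\bar g_p$. Put $q=1-p$, $\Delta_C(p)=(1/C-p)/q$ and $\Delta=\lfloor\Delta_C(p)\rfloor\ge1$. Define

$$H(\delta)=\sum_{j=1}^{\delta-1}\Big(\frac1q+(\Delta-j)^+\Big),\qquad\eta_p=qH(\Delta+1),\qquad c_r=qH(r+1)=r+q\sum_{j=1}^r(\Delta-j)^+.\tag{8}$$

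Then $\Delta<D$ and $\eta_p\le\Delta(q\Delta+p)\le1/(\gamma C^2)<\Lambda$. Substituting $\eta=\eta_p$, $h(\delta,r)=H(\delta)$ and $L=\Delta+1/q$ in (4) gives

$$A(s,\mathrm i)=(\delta-\Delta)^+,\qquad A(s,\mathrm n)=q\big(H(\Delta+1)-H(\delta+1)\big)^+,\qquad A(s,\mathrm x)=A(s,\mathrm n)+c_r.\tag{9}$$

This is therefore the solution of Lemma 1. On the states they reach, the greedy policies are the threshold policies of [1] with thresholds $\Delta$ and $\Delta+1$. Their rates are $1/(q\Delta+p)\ge C$ and $1/(q\Delta+1)<C$. By (5), $\eta_p$ is an optimal multiplier, and $C$ is regular for $\bar g_p$ exactly when $\Delta_C(p)$ is not an integer.

By (9), one observation at level $r\ge1$ costs at least $c_r$. The gains that would repay this cost form the set

$$\mathcal Y(p,\Delta)=\Big\{y\in\mathbb R^M:\ 0\le y_1\le\dots\le y_M,\ \ \sum_{r=1}^jp^r(y_r-c_r)\ge0\ \text{ for some } 1\le j\le M\Big\}.\tag{10}$$

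Now let $g$ be non-flat, with $p=g(0)$ and gains $\varepsilon_r=q_r-q$. Its *critical age* is the real number

$$\delta^*(g)=\min\{\delta>0:\ \delta\varepsilon/q\in\mathcal Y(p,\Delta)\}.$$

Since $1\le c_r\le B$, we have $1/B\le\delta^*\varepsilon_M\le B$. For the solution of Lemma 1 at $(g,\eta)$, put

$$v(\delta,r)=h(\delta,0)-h(\delta,r)=\min\{A((\delta,r),\mathrm i),\,A((\delta,r),\mathrm n)\}.$$

This is the loss from dropping the pending packet. The next lemma shows that a small gain starts to matter near the age $\delta^*$.

**Lemma 4.** *For each $\zeta\in(0,1/2)$ there is $d_\zeta>0$ such that the following hold for every non-flat $g\in\mathcal G$.*

*(a) If $\varepsilon_M+|\eta-\eta_p|\le d_\zeta$, then $v(\delta',1)\ge\zeta/(2M+2)$ for some $\delta'$ with $D<\delta'\le\lceil(1+\zeta)\delta^*\rceil+M$.*

*(b) $J^*(\bar g_p)-J^*(g)\le B_\zeta\,p^{(1-\zeta)\delta^*}$.*

*Proof.* See Appendix D. ∎

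## V. A Lower Bound on the Regret with Classical ARQ

Define

$$\Gamma(p,\Delta)=\min\Big\{\sum_{r=1}^Mc_rw_r:\ \ w\ge0,\ \ w_{r+1}\le pw_r\ (r<M),\ \ \sum_{r=1}^Mw_ry_r^2\ge1\ \ \forall y\in\mathcal Y(p,\Delta)\Big\},\tag{11}$$

$$\beta(p)=\frac{8p}{27(1-p)\ln^2(1/p)},\qquad\kappa(p)=\beta(p)\,\Gamma(p,\Delta).\tag{12}$$

In the convex program (11), $w_r$ is the scaled number of level-$r$ transmissions. The constraint $w_{r+1}\le pw_r$ holds because a level is reached only through a failure at the level below.

Taking $y=(c_1,\dots,c_1)$ shows that $\Gamma\ge1/c_1$. Taking $y=(0,\dots,0,B)$ shows that every feasible $w$ has all $w_r\ge1/B$. The point $w_r=p^r/(c_1^2\sum_{j=1}^Mp^j)$ is feasible, by the monotonicity of $y$ and Jensen's inequality. Since $c_r\le rc_1$, it gives $\Gamma\le1/(qc_1)$ for every $M$. For $M=1$ we have $\Gamma=1/c_1$, so

$$\kappa(p)=\frac{8p}{27\,(1-p)\,\big(\Delta(1-p)+p\big)\ln^2(1/p)}.$$

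**Theorem 1.** *Let $p\in(\gamma,1-\gamma]$, suppose that $\Delta_C(p)$ is not an integer, and let $0\le\alpha<1$.*

*(a) Every algorithm with $\sup_{g\in\mathcal G}R_T(g)\le T^{\alpha+o(1)}$ satisfies*

$$\liminf_{T\to\infty}\frac{R_T(\bar g_p)}{\ln^3T}\ge\kappa(p)(1-\alpha)^3.$$

*(b) Every algorithm with $R_T(g)\le T^{\alpha+o(1)}$ for each fixed $g\in\mathcal G$ satisfies $R_T(\bar g_p)/\ln T\to\infty$. In particular, no algorithm has regret $O(\ln T)$ on every channel of $\mathcal G$.*

*Proof.* See Appendix E. ∎

Informally, the cube arises as follows. A gain of order $1/\delta$ matters at ages above $\delta$, and these occur about $Tp^\delta$ times. The source may therefore overlook this gain with probability at most about $T^\alpha/(Tp^\delta)$. A test of that reliability needs a number of retransmissions proportional to

$$\delta^2\big((1-\alpha)\ln T-\delta\ln(1/p)\big).$$

This is largest at $\delta=\tfrac23(1-\alpha)\ln T/\ln(1/p)$. The relevant ages grow with $T$, so the mechanism is absent from models that cap the age at a constant.

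## VI. Learning to Minimize AoI with Optimal Regret

The first algorithm plans with an optimistic channel and steers the balance towards zero. Let $N_r$ be the number of level-$r$ transmissions so far, and $\hat q_r$ their success frequency. Put $b(k,n)=\sqrt{2\ln(3kn)/n}$ and $b(k,0)=\infty$. Both algorithms use exact planning for a known channel as a subroutine.

> **Algorithm 1 (optimism with steering).** At the start of cycle $k=1,2,\dots$:
>
> 1. Update the model if $k=1$, if $k$ has doubled since the last update, or if some $N_r$ has more than doubled since then. To update:
>    - set $U_r=\hat q_r+b(k,N_r)$;
>    - let $\tilde q_r=1-\tilde g(r)$ be the projection of $\min_{j\ge r}U_j$ onto $[\gamma,1-\gamma]$;
>    - choose an optimal multiplier $\tilde\eta$ and policies $\pi^\pm$ for $\tilde g$, as in Lemma 2(a).
> 2. Follow $\pi^-$ for the whole cycle if the balance is positive, and $\pi^+$ otherwise.
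>
> The *ARQ variant* sets every $\tilde q_r$ to the projection of $U_0$. By (9), it never retransmits.

**Theorem 2.** *Algorithm 1 satisfies $\sup_{g\in\mathcal G}R_T(g)\le B\sqrt T\ln^{3/2}T$. If $C$ is regular for $g$, then for all $T$,*

$$R_T(g)\le B_g\ \text{ if } g(M)<g(0),\qquad R_T(g)\le B_g\ln^3T\ \text{ if } g(M)=g(0).$$

*Proof.* See Appendix F. ∎

To attain the constant of Theorem 1, the second algorithm tests once for a combining gain, with sample sizes given by (11). Let $\lambda=\ln T$ and $k_0=\lceil\lambda^4\rceil$.

> **Algorithm 2 (inputs $T$ and $\alpha$).**
>
> *Phase 1.* Run Algorithm 1 for $k_0$ cycles. Let $\hat p$ be the failure frequency of the first $k_0$ new updates, projected onto $[\gamma,1-\gamma]$. Put $\hat\Delta=\max\{1,\lfloor\Delta_C(\hat p)-1/\lambda\rfloor\}$. Let $\hat w$ solve (11) for $(\hat p,\hat\Delta)$, and set $m_r=\lceil\beta(\hat p)(1-\alpha)^3\hat w_r\lambda^3\rceil$.
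>
> *Phase 2.* Keep the counters of Phase 1. For stages $j=M,\dots,1$, run whole cycles of the following policy while $N_j<m_j$. If $1\le r\le j$, retransmit. Otherwise idle if $\delta<\hat\Delta$, and send a new update if $\delta\ge\hat\Delta$.
>
> *Phase 3.* *Accept* flatness if $m_r^{-1}\sum_{n\le m_r}X_{r,n}\le1-\hat p+\lambda^{-5/4}$ for all $r\ge1$. Run the ARQ variant after acceptance, and Algorithm 1 after rejection. In both cases reset the counters and the cycle index, but keep the balance.

**Theorem 3.** *For $1/2\le\alpha<1$, Algorithm 2 has the following properties.*

*(a) $\sup_{g\in\mathcal G}R_T(g)\le T^{\alpha+o(1)}$.*

*(b) If $g(M)<g(0)$ and $C$ is regular for $g$, then $\sup_TR_T(g)<\infty$.*

*(c) If $p\in(\gamma,1-\gamma]$ and $\Delta_C(p)$ is not an integer, then*

$$\lim_{T\to\infty}\frac{R_T(\bar g_p)}{\ln^3T}=\kappa(p)(1-\alpha)^3.$$

*Proof.* See Appendix G. ∎

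## VII. Conclusions

We have determined the cost of learning in the model of [1], for the channel class (1) and regular budgets. A combining gain makes the regret bounded. Without one, and for $p>\gamma$, the least regret compatible with a worst-case guarantee $T^{\alpha+o(1)}$, $1/2\le\alpha<1$, is asymptotically $\kappa(p)(1-\alpha)^3\ln^3T$.

At non-regular budgets we have proved only the worst-case bounds. Also left open are $r_{max}=\infty$, time-correlated channels, and attaining the exact constant without knowing $T$.

## Appendix

### A. Proof of Lemma 1

For real $L$, let $h_L(s)$ be the infimum over active policies of $\mathbb E_s\sum_{t=1}^\tau(\delta_t+\eta u_t-L)$. By (3), $|h_L(s)|\le B(\delta+|L|)$. The map $L\mapsto h_L(s_0)$ is Lipschitz, nonnegative at $L=1$, and negative at a large constant. Choose a zero $L$ and put $h=h_L$. Conditioning on the first slot gives $\min_aA(s,a)=0$, where idling is excluded for $\delta\ge D$.

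The actions available at $(\delta,0)$ have the same effect at $(\delta,r)$, so $h(\delta,r)\le h(\delta,0)$. Next, take an active policy started at $(\delta,0)$ and copy its actions from $s_0$. The age of the copy is never larger, so the copy is active. Both return to $s_0$ at the first successful new update, and the copy saves $\delta-1$ in the first slot. Hence $h(\delta,0)\ge\delta-1$, which completes (a).

It follows that

$$A(s,\mathrm i)-A(s,\mathrm n)=h(\delta+1,0)-g(0)h(\delta+1,1)-\eta\ge q_0h(\delta+1,0)-\eta\ge\gamma\delta-\eta.$$

This is (b). The right side is at least $\gamma(\delta-D+1)$, so allowing idling at $\delta\ge D$ does not change the minimum.

For (c), let $(L',h')$ be any solution for $(g',\eta')$. Run an active policy with zero primed gaps on $g'$, from $s$ until $\tau$. Then $h'(s)=\mathbb E\sum_{t\le\tau}(\delta_t+\eta'u_t-L')$. Since $A\ge0$, every action satisfies

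$$\delta+\eta'\mathbb 1[a\ne\mathrm i]+P'h-h-L\ge-B\delta d.$$

Summing along the run and using (3) gives

$$h'(s)+(L'-L)\,\mathbb E\tau\ge h(s)-B\delta d.$$

At $s=s_0$ this gives $L'-L\ge-Bd$. By symmetry $|L'-L|\le Bd$, and then $|h'(s)-h(s)|\le B\delta d$. The bound on the gaps follows from (4). The case $d=0$ gives uniqueness. ∎

### B. Proof of Lemma 2

For any $\eta\in[0,\Lambda]$ and any policy, summing (4) gives

$$\mathbb E\sum_{t=1}^T(\delta_t+\eta u_t-L)=S_T-\mathbb Eh(s_{T+1}).\tag{13}$$

For active policies $|\mathbb Eh(s_{T+1})|\le B$, by (3).

For a general policy, suppose that $F$ failed transmissions and $I$ idle slots follow the last success, or the start if there is no success. Then $\delta_{T+1}\le M+1+F+I$. The longest run of failed transmissions has mean at most $B\ln T$. The idle slots occur at distinct ages, so by Lemma 1(b) their gaps sum to at least $\gamma((I-D)^+)^2/2$. Jensen's inequality gives

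$$\mathbb Eh(s_{T+1})\le B\sqrt{S_T}+B\ln T.\tag{14}$$

Thus no policy has long-run average Lagrangian cost below $L$, and greedy policies attain $L$. This proves concavity and (5).

For $0<\eta<\gamma$, greedy policies never idle, so (5) gives $\varphi_g(0)<\varphi_g(\eta)$. Sending a new update with probability $C/2$ in each slot gives average age at most $2/(\gamma C)$. Hence

$$\varphi_g(\Lambda)\le\frac2{\gamma C}-\frac{\Lambda C}2\le0<\varphi_g(0).$$

So every maximizer $\eta$ lies in $(0,\Lambda)$.

Take $\eta_n\uparrow\eta$ and greedy policies $\pi_n$. By (5), $C^{\pi_n}\ge C$. A subsequence converges pointwise to a policy $\pi^+$, which is greedy for $\eta$ by Lemma 1(c) and has rate at least $C$. Taking $\eta_n\downarrow\eta$ gives $\pi^-$. A suitable random choice between them at time 1 has rate $C$ and average age $\varphi_g(\eta)$. By (13) and (14), no feasible policy does better. This proves (a).

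At an optimal multiplier, the left side of (13) equals $\mathbb E\sum_t(\delta_t-J^*(g))+\eta\,\mathbb EZ_{T+1}$. Together with (14), this gives (c).

For (b), a source on $g'$ simulates a policy for $g$. It reports a real level-$r$ success to the simulated policy with probability $q_r/q'_r$. When that policy retransmits a packet that was in fact delivered, the source idles and draws the simulated outcome itself. The real age and the real number of transmissions never exceed the simulated ones. ∎

### C. Proof of Lemma 3

Consider the policy that never idles and retransmits whenever it can. Let $\mu_r$ be its mean time to the first success from a state $(\delta,r)$, so that $\mu_r=1+g(r)\mu_{r^+}$. Put $G_j=\prod_{i<j}g(i)$ and $Q=\sum_{j=0}^MG_jq_j\le1$. Solving the recursion gives $\mu_0=Q^{-1}\sum_{j=0}^MG_j$ and, for $r\ge1$,

$$G_r(\mu_0-\mu_r)=\sum_{j=r}^MG_j(q_j\mu_0-1)=Q^{-1}\sum_{i<r\le j\le M}G_iG_j(q_j-q_i)\ge\gamma^M\theta.$$

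Sending a new update first would take mean time $\mu_0$, and idling first would take $1+\mu_0$. So $\mu$ solves the optimality equation for the time to the first success, and $\mu_r$ is its least mean over active policies.

If the first success occurs in slot $\sigma\le\tau$, the sum defining $h$ in Appendix A differs from $\delta\sigma$ by at most $B\tau^2$. Hence $|h(\delta,r)-\delta\mu_r|\le B$, and (4) gives

$$A(s,\mathrm n)-A(s,\mathrm x)\ge\delta(\mu_0-\mu_r)-B\ge\delta\gamma^M\theta-B.$$

This is positive for large $\delta$, and idling is not greedy for $\delta\ge D$. This defines $D_\theta$.

If all transmissions of a cycle fail, a greedy policy uses level $M$ by slot $D_\theta+M$. Each failure has probability at least $\gamma$, which gives the last claim. ∎

### D. Proof of Lemma 4

For $r\ge1$, let $\Phi(\delta,r)=A((\delta,r),\mathrm n)-A((\delta,r),\mathrm x)$. Then $0\le v\le\Phi^+$, with $v=\Phi^+$ for $\delta\ge D$. Also $v(\delta,0)=0$. For every $g\in\mathcal G$, (4) gives

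$$\Phi(\delta,r)=\varepsilon_rh(\delta+1,0)-q_rh(r+1,0)+g(r)\,v(\delta+1,r^+)-p\,v(\delta+1,1).\tag{15}$$

Dropping the negative terms and iterating at most $M$ times shows that $v(\delta,r)\le B\delta\varepsilon_M$.

Let $d=\varepsilon_M+|\eta-\eta_p|$. Comparing with $\bar g_p$ through Lemma 1(c) gives

$$|h(\delta+1,0)-\delta/q|\le B(1+\delta d),\qquad|q_rh(r+1,0)-c_r|\le Bd.$$

For $\delta\le2\delta^*+M+1$ we have $\delta\varepsilon_M\le B$. For such $\delta$, (15) therefore yields

$$\big|\Phi(\delta,r)-\big[\delta\varepsilon_r/q-c_r+p\,v(\delta+1,r^+)-p\,v(\delta+1,1)\big]\big|\le Bd.\tag{16}$$

By the definition of $\delta^*$,

$$\sum_{r=1}^jp^{r-1}\big(\delta^*\varepsilon_r/q-c_r\big)\le0\ \text{ for all } j,\ \text{ with equality for some } j.\tag{17}$$

*(a)* Put $\delta_1=\lceil(1+\zeta)\delta^*\rceil$. Since $\delta^*\ge1/(Bd)$, we have $\delta_1>D$ for small $d$. Take $j$ with equality in (17). Apply $v\ge\Phi$ and (16) at the states $(\delta_1+r-1,r)$ for $r=1,\dots,j$. Multiplying by $p^{r-1}$ and summing gives

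$$v(\delta_1,1)+\sum_{r=1}^jp^rv(\delta_1+r,1)\ge\sum_{r=1}^jp^{r-1}\big(\delta_1\varepsilon_r/q-c_r\big)-Bd\ge\zeta c_1-Bd.$$

The right side is at least $\zeta/2$ for small $d$. The left side has at most $M+1$ terms, which proves (a).

*(b)* Take $\eta=\eta_p$, so that $d\le B/\delta^*$. Since $J^*\le B$, we may assume that $\delta^*$ exceeds any constant depending on $\zeta$. Put $\delta_2=(1-\zeta/2)\delta^*-M$. For $\delta\le\delta_2$, iterating $v\le\Phi^+$ with (16), and then using (17), gives

$$v(\delta,1)\le\max_j\Big[\sum_{r=1}^jp^{r-1}\big((1-\zeta/2)\delta^*\varepsilon_r/q-c_r\big)+Bd\Big]^+\le[-\zeta/2+Bd]^+=0.$$

Let $\pi$ take whichever of $\mathrm i$ and $\mathrm n$ has the smaller gap. It is active and never retransmits, so it performs identically on $g$ and $\bar g_p$. It visits only states with $r\le1$, where its gap is $v$. The stationary probability of age $\delta$ under $\pi$ is at most $p^{\delta-D}$. By (13),

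$$L_\eta(\bar g_p)-L_\eta(g)\le B\sum_{\delta>\delta_2}\delta\,p^{\delta-D}\le B_\zeta\,p^{(1-\zeta)\delta^*}.$$

Finally, $J^*(\bar g_p)=L_\eta(\bar g_p)-\eta C$ and $J^*(g)\ge L_\eta(g)-\eta C$. ∎

### E. Proof of Theorem 1

Write $\lambda=\ln T$ and $\ell=\ln(1/p)$. It suffices to consider sequences of horizons along which $R_T(\bar g_p)=O(\lambda^3)$. Let $n_r$ be the expected number of level-$r$ transmissions in $T$ slots on $\bar g_p$. By (6) and (9),

$$\sum_{r=1}^Mc_rn_r\le S_T=O(\lambda^3).\tag{18}$$

Also $n_{r+1}\le pn_r$, because each level-$(r+1)$ transmission follows a level-$r$ failure.

*Step 1: an alternative channel.* Fix $y\in\mathcal Y(p,\Delta)$ and $\zeta\in(0,1/2)$. For a large number $\delta_0$, put $g'(0)=p$ and $g'(r)=p-qy_r/\delta_0$ for $r\ge1$. Since $p>\gamma$, we have $g'\in\mathcal G$. Also $\delta^*(g')\le\delta_0$. Primed probabilities and expectations refer to $g'$.

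By regularity, the optimal multipliers of $g'$ tend to $\eta_p$ as $\delta_0\to\infty$. So Lemma 4(a) applies at such a multiplier. It gives an age $\delta'$ with

$$D<\delta'\le m:=\lceil(1+\zeta)\delta_0\rceil+M.$$

Call a slot *marked* if the source idles at an age of at least $D$, or is in state $(\delta',1)$ and does not retransmit. On $g'$, each marked slot has gap at least $\min\{\gamma,\zeta/(2M+2)\}$. Let $N^{\mathrm m}$ count the marked slots and $N^{\mathrm x}$ the retransmissions, up to time $T$. By (6),

$$\mathbb E'N^{\mathrm m}\le B_\zeta\big(R_T(g')^++\lambda\big)\le T^{\alpha+o(1)}.\tag{19}$$

In case (a) this holds even when $\delta_0$ varies with $T$. In case (b) it holds for fixed $\delta_0$.

*Step 2: long runs of failures cannot be avoided.* Put $n=\lfloor T/(2D)\rfloor$. Cut $X_{0,1},\dots,X_{0,n}$ into blocks of length $m+1$, discarding the remainder. Let $W$ count the blocks consisting of one success followed by $m$ failures. On both channels, $W$ is binomial with mean

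$$\bar W=\lfloor n/(m+1)\rfloor\,q\,p^m.$$

We claim that $N^{\mathrm x}+N^{\mathrm m}\ge W$ on every sample path. Any $D$ consecutive slots contain a transmission or a marked slot. So either $N^{\mathrm x}+N^{\mathrm m}\ge n\ge W$, or at least $n$ new updates are sent by time $T$.

In the second case, take a block counted by $W$. Consider the slots after its success, up to and including its last failure. Suppose that they contain no retransmission and no idle slot at an age of at least $D$. Then the age passes through $1,\dots,m$, and a new update fails at age $\delta'-1$. The next slot is in state $(\delta',1)$, so it is marked. Different blocks use disjoint slots, which proves the claim.

*Step 3: change of measure.* In both choices of $\delta_0$ below, $m=O(\lambda)$ and $\bar W$ grows at least as a positive power of $T$. Let $\mathcal E=\{N^{\mathrm x}\le\bar W/4\}$. By (18) and Markov's inequality, $\Pr(\mathcal E)\to1$ on $\bar g_p$. By Step 2, Chebyshev's inequality and (19),

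$$\Pr{}'(\mathcal E)\le\Pr{}'(W<\bar W/2)+\Pr{}'(N^{\mathrm m}\ge\bar W/4)\le T^{\alpha+o(1)}/\bar W.$$

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. The chain rule and data processing give, as in [12],

$$\sum_{r=1}^Mn_r\,\mathrm{kl}\Big(q,q+\frac{qy_r}{\delta_0}\Big)\ge\mathrm{kl}\big(\Pr(\mathcal E),\Pr{}'(\mathcal E)\big)\ge\Pr(\mathcal E)\ln\frac1{\Pr{}'(\mathcal E)}-\ln2.$$

Consequently,

$$\sum_{r=1}^Mn_r\,\mathrm{kl}\Big(q,q+\frac{qy_r}{\delta_0}\Big)\ge(1-\alpha)\lambda-(1+\zeta)\delta_0\ell-o(\lambda).\tag{20}$$

*(a)* Choose $\delta_0=2(1-\alpha)\lambda/(3\ell)$. The $r$th divergence in (20) is $(1+o(1))\,qy_r^2/(2p\delta_0^2)$. Letting $T\to\infty$ and then $\zeta\to0$ gives

$$\liminf\ \lambda^{-3}\sum_{r=1}^Mn_ry_r^2\ge\beta(p)(1-\alpha)^3\qquad\text{for every } y\in\mathcal Y(p,\Delta).$$

The vectors $(n_r)_{r\ge1}/(\beta(p)(1-\alpha)^3\lambda^3)$ are bounded by (18). We have just shown that all their limit points are feasible in (11). Hence $S_T\ge(\kappa(p)(1-\alpha)^3-o(1))\lambda^3$, and (6) gives the claim.

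*(b)* Take $y=(c_1,\dots,c_1)$ and a fixed large $\delta_0$. Each divergence in (20) is at most $B/\delta_0^2$, so $\liminf S_T/\lambda\ge(1-\alpha)\delta_0^2/B$. Since $\delta_0$ can be arbitrarily large, $S_T/\lambda\to\infty$. Now apply (6). ∎

### F. Proof of Theorem 2

We allow an initial balance $Z_1=z$, as Algorithm 2 requires. Since $T$ slots meet at most $T$ cycles, Theorem 2 follows from (7) and the next proposition with $z=0$.

**Proposition 1.** *Run Algorithm 1 on any $g\in\mathcal G$, or its ARQ variant on a flat $g$.*

*(a) Both $\mathbb E\sum_{t\le T}(\delta_t-J^*(g))$ and $\mathbb E|Z_{T+1}|$ are at most $B(\sqrt T\ln^{3/2}T+|z|\ln T)$.*

*Suppose also that $C$ is regular for $g$.*

*(b) The expected sum of the gaps over the first $K\ge2$ cycles is at most $B_g\ln^3K$ for Algorithm 1 on a flat channel. It is at most $B_g$ in the other cases.*

*(c) If $|z|\le T/B_g$, then $\mathbb E|Z_{T+1}|$ is at most $B_g\ln T$ for Algorithm 1 on a flat channel. It is at most $B_g$ in the other cases.*

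*Proof.* Tildes refer to the model in use.

*Step 1: confidence bounds.* Call cycle $k$ *valid* if, at the latest update $k'\in(k/2,k]$, every $\hat q_r$ was within $b(k',N_r)$ of $q_r$. Given $g$, validity is determined at the start of the cycle.

By Hoeffding's inequality, the mean of the first $n$ outcomes at a level deviates by more than $b(\lceil k/2\rceil,n)$ with probability at most $B(kn)^{-4}$. A union bound over levels and $n$ shows that cycle $k$ is invalid with probability at most $Bk^{-4}$. By (3), invalid cycles have bounded expected total length and total age.

No counter has more than doubled since the last update. So at the start of a valid cycle,

$$0\le\tilde q_r-q_r\le3b(k,N_r).\tag{21}$$

Let $e_t=|\tilde q_r-q_r|$ if slot $t$ carries a level-$r$ transmission, and $e_t=0$ if it is idle. Let $\omega^*=\max_{t\le T+1}\omega_t$, so that $\mathbb E(\omega^*)^2\le B\ln^2T$. The cycle containing the $n$th level-$r$ transmission starts with $N_r\ge n-\omega^*$. Summing (21) therefore gives

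$$\sum_{t\le T,\ \text{valid}}e_t\le B\big(\omega^*+\sqrt{T\ln T}\big).\tag{22}$$

*Step 2: the balance.* Let $\tilde C_t$ be the rate, on $\tilde g$, of the policy used in slot $t$. For that policy put $f_t(s)=\tilde{\mathbb E}_s\sum_{i\le\tau}(u_i-\tilde C_t)$. Then $|f_t|\le B$, $f_t(s_0)=0$, and $u_t-\tilde C_t+\tilde Pf_t=f_t(s_t)$.

Let $\chi_t=1$ if the current cycle started with a positive balance, and $\chi_t=-1$ otherwise. The steering rule gives $\chi_t(\tilde C_t-C)=-|\tilde C_t-C|$. Hence

$$\chi_t\big[u_t-C+f_t(s_{t+1})-f_t(s_t)\big]\le\xi_t+Be_t-|\tilde C_t-C|,$$

where $\xi_t=\chi_t(f_t(s_{t+1})-Pf_t)$ is a bounded martingale difference.

Let $[t,n]$ be the longest interval ending at $n$ on which $\chi$ is constant. If $t>1$, the balance crossed zero in the preceding cycle, so $|Z_t|\le\omega_t$. Also $\chi_nZ_{n+1}\ge-\omega_{n+1}$. The terms in $f$ telescope over $[t,n]$, since they vanish at cycle boundaries. Therefore

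$$|Z_{n+1}|\le B+2\omega_{n+1}+\max_{t\le n}\Big\{\omega_t+|z|\mathbb 1[t=1]+\sum_{i=t}^n\big(\xi_i+Be_i-|\tilde C_i-C|\big)\Big\}.\tag{23}$$

Doob's inequality and (22) give $\mathbb E\max_{n\le T+1}|Z_n|\le|z|+B\sqrt{T\ln T}$.

*Step 3: proof of (a).* Each action taken is greedy for the model, and $\tilde L=J^*(\tilde g)+\tilde\eta C$. Thus

$$\delta_t-J^*(g)=\big[J^*(\tilde g)-J^*(g)\big]-\tilde\eta\,(Z_{t+1}-Z_t)+\big[\tilde h(s_t)-P\tilde h\big]+(P-\tilde P)\tilde h.$$

We sum over $t\le T$ and bound the four terms.

1. The first is nonpositive in valid cycles by Lemma 2(b), and at most $B$ in the others.
2. There are at most $B\ln T$ updates, so the second sums to at most $B\ln T\,\max_n|Z_n|$.
3. The third telescopes in expectation to $-\mathbb E\tilde h(s_{T+1})\le B$. Indeed, the model changes only at $s_0$, where every $\tilde h$ vanishes.
4. The fourth is at most $B\delta_te_t\le B(\omega^*+1)e_t$. By Step 1, its expected sum is at most $B\sqrt T\ln^{3/2}T$.

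Together with Step 2, this proves (a).

*Step 4: good cycles.* Let $C$ be regular for $g$, with optimal multiplier $\eta$. We claim that there are $d_g,\rho>0$ such that $\|\tilde g-g\|_\infty\le d_g$ implies both of the following.

- (G1) The inequality $Be_t-|\tilde C_t-C|\le-\rho$ holds, with $B$ as in (23).
- (G2) Every action that is greedy for $(\tilde g,\tilde\eta)$ is greedy for $(g,\eta)$, except possibly retransmissions when $g$ is flat.

Recall that $\tilde\eta\to\eta$ as $\tilde g\to g$. If (G1) failed for all $d_g$ and $\rho$, there would be models tending to $g$ whose greedy policies have rates tending to $C$. A pointwise limit of these policies would be greedy for $(g,\eta)$ with rate $C$. This contradicts regularity.

On any finite set of states, (G2) follows from Lemma 1(c). For non-flat $g$, Lemma 3 with $\theta=(q_M-q_0)/2$ covers all large ages. For flat $g$ and $\delta\ge D$, idling is not greedy for the model and $\mathrm n$ is greedy for $g$. This proves the claim.

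Call a cycle *good* if $\|\tilde g-g\|_\infty\le d_g$, and *bad* otherwise. Let $\nu_K$ be the expected number of bad cycles among the first $K$. If $|z|\le\rho T/2$, then (23), (G1) and (3) give

$$\mathbb E|Z_{T+1}|\le B+B\nu_T+\sum_{t\le T}\mathbb E\Big(\omega_t+\sum_{i=t}^T\xi_i-\frac\rho2(T+1-t)\Big)^+\le B_g+B\nu_T.\tag{24}$$

The last step holds because, by (3) and Azuma's inequality, the summands decay exponentially in $T+1-t$.

At the start of cycle $k$ we have $N_0\ge k-1$ and $N_0\ge N_1\ge\dots\ge N_M$. By (21), $\tilde q_0-q_0$ is arbitrarily small in valid cycles with $k$ large. For the ARQ variant such cycles are good, so $\nu_K\le B_g$. This variant has zero gaps in good cycles, and each bad cycle has expected gap sum at most $B$. This proves (b) and (c) for the ARQ variant.

*Step 5: non-flat channels.* In valid cycles with $k\ge B_g$, we have $\tilde q_M-\tilde q_0\ge(q_M-q_0)/2$. By Lemma 3, each such cycle increases $N_M$ with conditional probability at least $1/B_g$. All cycles in $[k/2,k]$ are valid except with probability $Bk^{-3}$. Azuma's inequality then gives

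$$\Pr\big(N_M<k/B_g\text{ at the start of cycle }k\big)\le B_gk^{-3}.\tag{25}$$

By (21), cycle $k$ is bad with probability at most $B_gk^{-3}$. Hence $\nu_K\le B_g$. Gaps vanish in good cycles, so (b) follows, and (24) gives (c).

*Step 6: Algorithm 1 on flat channels.* A valid bad cycle with $B_g\le k\le K$ has $\tilde q_M-q>d_g$ and $\tilde q_M-\tilde q_0\ge d_g/2$. By (21) it starts with $N_M\le B_g\ln K$. By Lemma 3 it increases $N_M$ with probability at least $1/B_g$. Hence $\nu_K\le B_g\ln K$, and (24) gives (c).

In good cycles only retransmissions have positive gaps, and these are at most $B$ by (9). Given that a cycle has a first retransmission, its expected number of retransmissions is at most $B$ by (3). It therefore remains to count the cycles that contain a retransmission. Invalid cycles, and cycles reaching an age above a sufficiently large multiple of $\ln K$, number at most $B$ in expectation.

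Consider a first retransmission in a valid cycle $k\le K$, at an age $\delta\le B\ln K$. Let $j$ be the last level at which the current policy would send this packet if all attempts failed. It would do so at an age $\delta'\le\delta+M$. Then $\tilde v(\delta'+1,j^+)=0$. Applying (15) to the model, with Lemma 1(a) and (21), gives

$$0\le\tilde\Phi(\delta',j)\le B\delta'(\tilde q_j-\tilde q_0)-\gamma\le B\,b(k,N_j)\ln K-\gamma.$$

So the cycle started with $N_j\le B\ln^3K$.

The level $j$ is determined at the time of the first retransmission, and it is then reached with conditional probability at least $\gamma^M$. For each $j$, at most $B\ln^3K+1$ cycles can both start with $N_j\le B\ln^3K$ and reach level $j$. The expected number of the cycles in question is therefore at most $M\gamma^{-M}(B\ln^3K+1)$. This proves (b). ∎

### G. Proof of Theorem 3

Constants may now depend on $\alpha$. The algorithm is active, so $R_T\le BT$ and we may assume that $T$ is large. Let $p=g(0)$ and $\ell=\ln(1/p)$. By the bounds following (12), $\lambda^3/B\le m_r\le B\lambda^3$.

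A cycle of stage $j$ increases $N_j$ with probability at least $\gamma^M$. By (3), Phase 2 therefore has conditional expected length and total age at most $B\lambda^3$. Let $t_2$ be the total length of Phases 1 and 2, continued beyond $T$ if necessary. It is a sum of at most $B\lambda^4$ pieces with bounded conditional second moments: the cycles of Phase 1, and the groups of Phase 2 cycles between increases of the current counter. Hence

$$\mathbb Et_2^2\le B\lambda^8.\tag{26}$$

Phase 3 starts with a balance $|z|\le t_2$ and uses fresh outcomes. So Proposition 1 applies to it conditionally.

Let $\mathcal F=\{|\hat p-p|\le\lambda^{-3/2}\}$. Hoeffding's inequality gives $\Pr(\mathcal F^c)\le2T^{-2}$. On $\mathcal F$ we have $\hat\Delta\le\Delta$, because $\Delta_C$ is Lipschitz on $[\gamma,1-\gamma]$. Then $\hat p^r=(1+o(1))p^r$ and $c_r(\hat p,\hat\Delta)\le(1+o(1))c_r(p,\Delta)$. Thus, on $\mathcal F$ and uniformly in $p$,

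$$(1+o(1))\,\mathcal Y(p,\Delta)\subset\mathcal Y(\hat p,\hat\Delta).\tag{27}$$

*Proof of (a).* The ARQ variant behaves identically on $g$ and $\bar g_p$. Phases 1 and 2 have expected total age at most $B\lambda^4$. Proposition 1(a) and (26) give

$$R_T(g)\le B\sqrt T\lambda^{3/2}+T\Pr(\text{accept})\big(J^*(\bar g_p)-J^*(g)\big).$$

The last term vanishes for flat $g$. We show that, uniformly over non-flat $g$,

$$\Pr(\text{accept})\,p^{\delta^*}\le T^{-(1-\alpha)+o(1)}.\tag{28}$$

By Lemma 4(b), the last term is then at most $B_\zeta T^{1-(1-\zeta)(1-\alpha)+o(1)}$ for every small $\zeta>0$. This proves (a).

Condition on the level-0 outcomes. They determine $\hat p$ and the $m_r$, and are independent of the outcomes at other levels. The event $\mathcal F^c$ is negligible in (28). On $\mathcal F$, acceptance requires every tested mean to be at most $q+2\lambda^{-5/4}$. Put $\psi=\delta^*\ell/\lambda$, so that $p^{\delta^*}=T^{-\psi}$, and fix a small constant $\psi_0>0$.

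*Case $\psi\ge1$.* Then (28) is immediate.

*Case $\psi\le\psi_0$.* Then $\varepsilon_M\ge1/(B\psi_0\lambda)\ge4\lambda^{-5/4}$. By Hoeffding's inequality, the acceptance probability is at most $\exp(-m_M\varepsilon_M^2/2)$. This is at most $1/T$ when $\psi_0$ is small enough.

*Case $\psi_0<\psi<1$.* Then $\varepsilon_M=O(1/\lambda)$. By the Chernoff bound, level $r$ passes its test with probability at most

$$\exp\Big(-m_r\Big[\frac{\varepsilon_r^2}{2pq}-o(\lambda^{-2})\Big]\Big),$$

uniformly in $g$. When $\varepsilon_r\le2\lambda^{-5/4}$, this bound is trivial. The vector $y=\delta^*\varepsilon/q$ lies in $\mathcal Y(p,\Delta)$. By (27) and the feasibility of $\hat w$,

$$\sum_rm_ry_r^2\ge(1-o(1))\,\beta(p)(1-\alpha)^3\lambda^3.$$

The levels are independent, so

$$-\frac1\lambda\ln\Big(\Pr(\text{accept},\mathcal F)\,p^{\delta^*}\Big)\ge\frac\psi2+\frac\psi2+\frac{4(1-\alpha)^3}{27\psi^2}-o(1)\ge1-\alpha-o(1).$$

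The last step is the inequality of arithmetic and geometric means. This proves (28).

*Proof of (b).* By Proposition 1(b), Phase 1 has expected gap sum at most $B_g$. By (25), Phase 2 is empty except with probability $B_gk_0^{-3}$, so its expected gap sum tends to zero.

Hoeffding's inequality gives $\Pr(\text{accept})\le2T^{-2}+e^{-\lambda^3/B_g}$. By (26), $\Pr(t_2>T/B_g)\le B_g\lambda^8/T^2$. On these two events, the conditional expected gap sum of Phase 3 is at most $BT$, and $|Z_{T+1}|\le T$. They therefore contribute $o(1)$. Outside them, Proposition 1(b) and (c) bound the conditional expectations of both quantities by $B_g$. Now apply (7).

*Proof of (c).* The lower bound follows from (a) and Theorem 1. We prove the upper bound.

Phase 1 has expected gap sum $O(\ln^3k_0)=o(\lambda^3)$. Since $c_r\ge1$, its expected number of retransmissions is also $o(\lambda^3)$. Hoeffding's inequality gives

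$$\Pr(\text{reject})\le2T^{-2}+Me^{-\sqrt\lambda/B}\to0.$$

By Proposition 1(b), Phase 3 has expected gap sum $o(\lambda^3)$. Proposition 1(c) and (26) give $\mathbb E|Z_{T+1}|=O(\lambda)$. By (7), it remains to bound the gaps of Phase 2.

The event $\mathcal F^c$ contributes $o(1)$. Since $\Delta_C(p)$ is not an integer, $\hat\Delta=\Delta$ on $\mathcal F$ for large $T$. By (9), the only positive gaps of Phase 2 then come from retransmissions, and each at level $r$ has gap exactly $c_r$.

Let $N_r$ now denote the counters at the end of Phase 2. We prove by downward induction on $r\ge1$ that

$$\mathbb E(N_r-m_r)^+=o(\lambda^3).\tag{29}$$

Let $\tau^*$ be the length of the longest cycle of Phase 2. Bounding $(\tau^*)^2$ by the sum of the squared cycle lengths gives $\mathbb E\tau^*\le B\lambda^{3/2}$. Let $N_r^{(1)}$ count the level-$r$ transmissions of Phase 1, and $N_r'$ those of the stages $j>r$. Stages $j<r$ do not use level $r$, so

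$$N_r\le\max\{m_r+\tau^*,\ N_r^{(1)}+N'_r\}.$$

Since $N_M'=0$, this gives (29) for $r=M$.

For $r<M$, let $F_r$ be the number of failures among the $N_r'$ transmissions. Each is followed by a level-$(r+1)$ transmission, so $F_r\le N_{r+1}$. Orthogonality of martingale differences gives $\mathbb E|F_r-pN_r'|\le B\lambda^{3/2}$. The constraint in (11) gives $m_{r+1}\le\hat pm_r+1$. Therefore

$$p\,\mathbb E(N_r'-m_r)^+\le\mathbb E(N_{r+1}-m_{r+1})^++B\lambda^3\,\mathbb E|\hat p-p|+B\lambda^{3/2}=o(\lambda^3).$$

This completes the induction.

On $\mathcal F$, since $\hat\Delta=\Delta$, inclusion (27) also holds with $p$ and $\hat p$ exchanged. So if $w$ is optimal in (11) for $(p,\Delta)$, then $(1+o(1))(\hat p/p)^rw_r$ is feasible for $(\hat p,\Delta)$. Hence $\Gamma(\hat p,\Delta)\le\Gamma(p,\Delta)+o(1)$, and on $\mathcal F$,

$$\sum_{r=1}^Mc_rm_r\le\big(\kappa(p)(1-\alpha)^3+o(1)\big)\lambda^3.$$

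By (29), the same bound holds for the expected gap sum of Phase 2. ∎
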